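\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite,algorithm,algpseudocode}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\Ibar}{\overline{I}}

\begin{document}

\title{Optimal Completion Time for Wireless Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated learning over a shared uplink, a device can keep computing while others transmit. Song and Jeon used this to shorten each iteration of stochastic gradient descent through unequal batch sizes. We determine the smallest completion time that \emph{any} learning protocol can achieve over such a channel, including its leading constant. For strongly convex objectives with smooth sample losses, in high dimension and as the optimality gap $\epsilon$ tends to zero, the entire training process takes as long as a single batch allocation. In that allocation, a packet of $R$ nats per parameter counts as an exact upload that is erased with probability $e^{-2R}$. The result is uniform in the number of devices. It covers time-division multiple access (TDMA), random access (RA), unequal devices, and non-identical data. For identical devices and data we obtain a closed form. With enough devices the completion time is of order $\epsilon^{-1/2}$, a step-wise allocation is optimal among all TDMA protocols, and RA loses a factor of at most $\sqrt e$.
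\end{abstract}

\begin{IEEEkeywords}
Batch allocation, completion time, federated learning, multiple access, strong converse.
\end{IEEEkeywords}

\section{Introduction}

Much of the data used to train machine learning models is produced by wireless devices and is too large or too sensitive to be collected. Federated learning leaves the data in place and lets the devices send updates to a server \cite{McMahan}. The devices compute in parallel, but their updates pass through one channel. Each additional device therefore adds both computing power and congestion, and the basic design question is how quickly the system can reach a given accuracy.

Many works reduce this completion time by tuning a fixed learning algorithm. Batch sizes and radio resources are optimized in \cite{Ren,Yang}, and computation is overlapped with communication in \cite{Ozfatura}. Song and Jeon \cite{SJ} observed that unequal batches help even when the devices are identical, because they spread the uploads over time. They proved that a step-wise batch allocation minimizes the duration of an iteration under time-division multiple access (TDMA), and they analyzed random access (RA) for two and three devices. Their completion time is this duration multiplied by an iteration count. For $N$ devices and optimality gap $\epsilon$, it is at least of order $N/\epsilon$. This leaves open how much faster a different protocol could be.

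Another line of work seeks limits for whole classes of algorithms. Such limits are known for intermittent communication \cite{Woodworth,Novoselov}, for workers of unequal speed \cite{TR}, and for networks with limited bandwidth \cite{Tyurin}. They hold up to constant or logarithmic factors. The gain from a batch allocation and the loss from RA are themselves constant factors, so results of this kind cannot measure them.

Exact constants are known in source coding. The quadratic Gaussian CEO problem was studied in \cite{VB,Oohama}, with interaction in \cite{PRT}, and for a Gauss--Markov source in \cite{KH}. It was applied to gradient aggregation in \cite{ZTWX}, where an agent contributes a fraction $1-e^{-2R}$ of its precision. These works concern communication rates for Gaussian data whose quality is fixed in advance. On a shared uplink the quality of an update depends on when it is sent, the order of transmissions may be random and data dependent, and the objective need not be quadratic.

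This paper determines the optimal completion time over all protocols. The contributions are as follows.
\begin{itemize}
\item The minimum completion time is shown to equal, up to a factor $1+o(1)$, the value of one batch allocation problem that involves no learning algorithm (Theorem~\ref{thm:main}). This holds uniformly in $N$ and for a general class of access schemes. The smoothness constant and the initial distance to the optimum do not enter the leading term.
\item A converse is proved that allows any local processing, coding, feedback, and data-dependent scheduling (Theorem~\ref{thm:converse}). It is matched by a protocol that spends almost all of its time computing one gradient (Theorem~\ref{thm:ach}).
\item The allocation problem for TDMA is solved for arbitrary device speeds and link rates. For identical devices, the step-wise allocation of \cite{SJ} is optimal when it is applied once to the whole training process.
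\item Consider the setting of \cite{SJ}, with identically distributed data, $\rho$ samples per device per slot, and one exact model per packet. The minimum completion time is then
\begin{align}\label{eq:headline}
T^*(\epsilon)=(1+o(1))\times
\begin{cases}
\sqrt{2B/(s\rho)}, & B\le \rho N^2/(2s),\\[2pt]
B/(\rho N)+N/(2s), & B>\rho N^2/(2s),
\end{cases}
\qquad B=\frac{\sigma^2}{2M\epsilon}.
\end{align}
Here $\sigma^2$ is the gradient variance, $M$ is the strong convexity constant, and $s$ is the largest success probability of a slot. Finite packet lengths and non-identical data are also treated.
\end{itemize}

Several tools are borrowed. The recursion for a single device in the converse is that of sequential Gaussian source coding \cite{TSM,Khina}. We prove a high-probability version by the rearrangement argument of Szarek and Voiculescu \cite{SV}. The protocol uses spherical codes \cite{Sakrison}, quantization of differences \cite{DIANA}, and correction around an accurate anchor gradient \cite{SVRG}. The last technique is known to attain sharp statistical constants without a channel constraint \cite{Frostig,JLY}.

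Section~\ref{sec:model} formulates the problem. Section~\ref{sec:converse} proves the converse, and Section~\ref{sec:ach} analyzes the protocol. Section~\ref{sec:opt} combines the two and solves the allocation problem. Section~\ref{sec:num} gives a numerical illustration, and Section~\ref{sec:concl} concludes.

\section{Problem Formulation}\label{sec:model}

\subsection{Federated Learning System}

A server and $N$ devices train a model $\w\in\mathbb{R}^d$. An \emph{instance} consists of a differentiable loss $l(\w;\zeta)$ and unknown data distributions $P_1,\dots,P_N$. Let
\[
f_n(\w)=\E_{P_n}[l(\w;\zeta)],\qquad f=\frac1N\sum_{n=1}^N f_n ,
\]
where $\nabla f_n=\E_{P_n}[\nabla l]$. Let $\w^*$ be the minimizer of $f$ and $f^*=f(\w^*)$.

\begin{assumption}\label{as:smooth}
$\E_{P_n}\|\nabla l(\w;\zeta)-\nabla l(\w';\zeta)\|^2\le L^2\|\w-\w'\|^2$ for all $n,\w,\w'$. \hfill$\lozenge$
\end{assumption}

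\begin{assumption}\label{as:convex}
The function $f$ is $M$-strongly convex and $\|\w^*\|\le D$. \hfill$\lozenge$
\end{assumption}

\begin{assumption}\label{as:var}
Whenever $\|\w\|\le D$,
\[
\max_n\E_{P_n}\|\nabla l(\w;\zeta)-\nabla f_n(\w)\|^2\le\sigma^2,\qquad
\sum_{n=1}^N\|\nabla f_n(\w)-\nabla f(\w)\|^2\le (N-1)h^2 .
\]
\end{assumption}

Assumption~\ref{as:smooth} holds if every sample loss is $L$-smooth. It implies, and is stronger than, the $L$-smoothness of $f$ assumed in \cite{SJ}. The parameter $h$ measures data heterogeneity, and $h=0$ is the unbiasedness assumption of \cite{SJ}.

The distributions are placed on the devices in uniformly random order. Each device then has an independent stream of independent samples from its distribution. The random order matters only if both the data and the devices are unequal. For $h=0$ the proofs apply to every fixed order. For identical devices under TDMA or RA, the protocol can create the random order by relabeling them.

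\subsection{Minimization of Completion Time}

\subsubsection{Computing time}
Time is slotted. Device $n$ processes $\rho_n$ samples per slot, also while it transmits. Before slot $t$ it has therefore seen at most
\[
b_n(t)=\lfloor\rho_n(t-1)\rfloor
\]
samples. The converse allows unlimited computation on these samples. The proposed protocol is charged $1/\rho_n$ slots for every gradient evaluation.

\subsubsection{Communication time}
An \emph{access scheme} is a finite set $\mathcal Q$ of distributions on $[0:N]$. In slot $t$ the protocol chooses $q_t\in\mathcal Q$, and $a_t$ is drawn from $q_t$ with fresh randomness. If $a_t=n\ge1$, the server receives a packet from device $n$. If $a_t=0$, it receives nothing. A packet of device $n$ takes at most $e^{R_nd}$ values, and $R_n=\infty$ means that it is unrestricted. We call $\ba=(a_1,\dots,a_T)$ the \emph{schedule}.

For TDMA, $\mathcal Q$ consists of the point masses. For RA with transmission probability $p\in[1/N,1]$, the protocol chooses a set $\mathcal A$ of available devices, and each of them succeeds with probability $p(1-p)^{|\mathcal A|-1}$. The success probability of a slot is largest when $|\mathcal A|=m$, where it equals $s$:
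\begin{align}\label{eq:s}
m=\lfloor1/p\rfloor,\qquad s=mp(1-p)^{m-1}\ge\Big(\frac m{m+1}\Big)^m\ge\frac1e .
\end{align}
For TDMA we put $m=s=1$. In general we require only that some mixture of members of $\mathcal Q$ gives every device probability at least $s_0/N$. A slot that uses this mixture is called \emph{uniform}. Both TDMA and RA qualify with $s_0=1/e$.

\subsubsection{Protocols}
All parties share randomness. As in \cite{SJ}, the downlink and the server's computation take no time, and we do not charge for encoding. Thus the pairs $(q_t,a_t)$ and all delivered packets are public. The packet of device $n$ in slot $t$ is any function of the public information and its first $b_n(t)$ samples. The choice of $q_t$ may depend on the past and on the samples of \emph{all} devices. In particular, devices may decide for themselves when to contend. After $T$ slots the server outputs a function $\hat\w$ of the public information. Define
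\[
\mathcal E_d(T)=\inf_{\text{protocols}}\ \sup_{\text{instances}}\ \E[f(\hat\w)]-f^*,\qquad
T^*(\epsilon)=\min\Big\{T:\limsup_{d\to\infty}\mathcal E_d(T)\le\epsilon\Big\}.
\]
We call $T^*(\epsilon)$ the minimum completion time.

The positive constants $M\le L$, $D$, $\sigma$, $s_0$, $\rho_{\min}\le\rho_{\max}$, and $R_{\min}\le R_{\max}$ are finite and fixed throughout. A \emph{system} is a choice of $N\ge1$, $h\in[0,MD)$, $\rho_n\in[\rho_{\min},\rho_{\max}]$, $R_n\in[R_{\min},R_{\max}]$, and $\mathcal Q$. If $h=0$, we allow any $R_n\in[R_{\min},\infty]$.

\subsection{The Batch Allocation Problem}

Put
\[
\alpha_n=1-e^{-2R_n},\qquad J(b)=\frac{b}{\sigma^2+h^2b}.
\]
The function $J(b)$ is the precision of a gradient computed by one device from $b$ samples. It is increasing and concave, with $J(0)=0$ and $h^2J<1$.

Given a schedule, imagine that each packet delivered by device $n$ is independently \emph{kept} with probability $\alpha_n$ and erased otherwise. The \emph{effective batch} $B_n$ equals $b_n(t)$, where $t$ is the slot of the last kept packet of device $n$. If there is no such packet, $B_n=0$. Define
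\begin{align}\label{eq:I}
I(\ba)=\sum_{n=1}^N\E[J(B_n)\mid\ba],\qquad I^*(T)=\max\E[I(\ba)],\qquad \Ibar(T)=\sum_{n=1}^NJ(b_n(T)).
\end{align}
The maximum is over policies that choose $q_t$ as a function of $a_1,\dots,a_{t-1}$. It is attained by backward induction, and randomization does not increase it. Finally, let
\begin{align}\label{eq:Phi}
\Phi(T)=\frac1{I^*(T)}-\frac{h^2}N>0,\qquad T^\circ(\epsilon)=\min\{T:\Phi(T)\le2M\epsilon\}.
\end{align}
We will prove that $T^*(\epsilon)/T^\circ(\epsilon)\to1$.

\section{Characterization of the Required Time}\label{sec:converse}

In this section the system and $T$ are fixed, and $d\to\infty$. Since the schedule may depend on the data, a bound on the mean error for each fixed schedule would not suffice. We prove a bound that holds with high probability, and then take a union over schedules.

Let $\omega(a)$ be the volume of a ball of radius $\sqrt a$ in $\mathbb R^d$. Then $\omega(a)/\omega(a')=(a/a')^{d/2}$ and $\omega(a)=(2\pi ea/d)^{d/2}e^{o(d)}$. A random vector $X$, indexed by $d$, has \emph{spread} $a>0$ given $W$ if it has a conditional density $p(\cdot|W)$ and
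\[
\Pr\big[p(X|W)>1/\omega(a')\big]\to0\quad\text{for every }a'\in(0,a).
\]
By convention every vector has spread $0$. A Gaussian vector of \emph{power} $a$ has law $\mathcal N(0,(a/d)\mathbf I)$. We write $o_P(1)$ for terms that tend to zero in probability.

\begin{lemma}\label{lem:spread}
The following statements hold.
\begin{enumerate}
\item[(i)] A Gaussian vector of power $a$ that is independent of $W$ has spread $a$ given $W$.
\item[(ii)] If $X$ has spread $a$ given $W$, and $\Pi$ takes at most $e^{Rd}$ values, then $X$ has spread $ae^{-2R}$ given $(W,\Pi)$.
\item[(iii)] If $X_1,X_2$ are conditionally independent with spreads $a_1,a_2$ given $W$, then $X_1+X_2$ has spread $a_1+a_2$ given $W$.
\item[(iv)] If $X$ has spread $a$ given $W$, then $\|X-\hat X\|^2\ge a-o_P(1)$ for every function $\hat X$ of $W$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Part (i) follows from the Gaussian density and $\|X\|^2=a+o_P(1)$.

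For (ii), Bayes' rule gives $p(X|W,\Pi)\le p(X|W)/P(\Pi|W)$. The event $P(\Pi|W)<e^{-Rd}/d$ has probability at most $1/d$, and the factor $d$ is absorbed by decreasing $a'$ slightly.

For (iv), if $a''<a'<a$, then $\Pr[\|X-\hat X\|^2\le a'']\le o(1)+\omega(a'')/\omega(a')\to0$.

For (iii), first let $a_1,a_2>0$. Given $a'<a_1+a_2$, choose $a_i'\in(0,a_i)$ with $a'<a_1'+a_2'$. Let $\mathcal K$ be the set on which the conditional density of $X_1+X_2$ exceeds $1/\omega(a')$. Its volume is at most $\omega(a')$. Let $p_i$ be the conditional density of $X_i$, set to zero wherever it exceeds $1/\omega(a_i')$. Then
\[
\Pr[X_1+X_2\in\mathcal K]\le o(1)+\E\iint p_1(x)p_2(y)\mathbf 1_{\mathcal K}(x+y)\,dx\,dy .
\]
The integral is linear in each $p_i$, where $0\le p_i\le1/\omega(a_i')$ and $\int p_i\le1$. By the bathtub principle \cite[Thm.~1.14]{LL}, it does not decrease if each $p_i$ in turn is replaced by the uniform density on a suitable set of volume $\omega(a_i')$. Riesz's inequality \cite[Thm.~3.7]{LL} states that $\iint\mathbf 1_{\mathcal K_1}(x)\mathbf 1_{\mathcal K_2}(y)\mathbf 1_{\mathcal K}(x+y)\,dx\,dy$ does not decrease when the three sets are replaced by centered balls of the same volumes. Hence the integral is at most $\Pr[\|X_1'+X_2'\|^2\le a']$, where the $X_i'$ are independent and uniform on centered balls of radii $\sqrt{a_i'}$. This tends to zero because $\|X_1'+X_2'\|^2=a_1'+a_2'+o_P(1)$.

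If $a_1=0<a_2$, take $a'<a_2'<a_2$. Conditioning on $X_1$ gives $\Pr[X_1+X_2\in\mathcal K]\le o(1)+\omega(a')/\omega(a_2')\to0$. The remaining cases are symmetric or trivial.
\end{IEEEproof}

\begin{theorem}\label{thm:converse}
For every system and every $T$,
\begin{align}\label{eq:converse}
\liminf_{d\to\infty}\mathcal E_d(T)\ge\frac1{2M}\left(\frac1{\Phi(T)}+\frac1{M^2D^2}\right)^{-1}.
\end{align}
\end{theorem}
\begin{IEEEproof}
The right-hand side is continuous in $h$, since there are finitely many policies. For $h>0$ it therefore suffices to prove \eqref{eq:converse} when the instances need only satisfy Assumption~\ref{as:var} with an arbitrary fixed $h'>h$. For $h=0$ no such relaxation is needed.

\emph{Step 1: A random instance.} Choose $\gamma>0$ with $1/\gamma+h^2/N<M^2D^2$, and put $\beta=1+\gamma h^2/N$. Let $\theta$, $\bu_n$, and $\mathbf z_{n,i}$ be independent Gaussian vectors of powers $1/\gamma$, $h^2$, and $\sigma^2$. Let
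\[
l(\w;\zeta)=\frac M2\|\w\|^2-\langle\zeta,\w\rangle,\qquad \zeta_{n,i}=\theta+\bu_n+\mathbf z_{n,i}.
\]
The instance is determined by $\theta$ and the $\bu_n$, and its law is invariant under reordering the devices. The vector $\mu=\theta+\frac1N\sum_n\bu_n$ has power $\beta/\gamma<M^2D^2$, and
\[
\w^*=\mu/M,\qquad f(\hat\w)-f^*=\|\mu-M\hat\w\|^2/(2M).
\]
By the law of large numbers, the assumptions hold with probability tending to one. All covariances below are multiples of $\mathbf I/d$, and we quote only the multiples.

In Steps 2 and 3 we fix a history $(q_t,a_t)_{t\le T}$ and run the encoders and the server with this history imposed.

\emph{Step 2: What the packets leave unknown.} Define
\[
V_n(b)=\frac{1}{\sigma^2+h^2b}\sum_{i\le b}(\zeta_{n,i}-\theta).
\]
This vector has power $J(b)$, and its covariance with $\zeta_{n,i}$ equals $1$ for every $i\le b$. Hence, for $b'<b$, the increment $V_n(b)-V_n(b')$ has power $J(b)-J(b')$. It is independent of $\theta$, the other devices' samples, and the first $b'$ samples of device $n$ taken together.

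Let $W_t$ consist of $\theta$, the shared randomness, and the packets of the first $t$ slots. The sample streams are conditionally independent given $W_0$. Each packet is a function of $W_{t-1}$ and one stream. So the streams remain conditionally independent given $W_t$, and a packet changes only the conditional law of its sender's stream.

Let $i_n(0)=0$. Let $i_n(t)=\alpha_nJ(b_n(t))+(1-\alpha_n)i_n(t-1)$ if $a_t=n$, and $i_n(t)=i_n(t-1)$ otherwise. We claim that $V_n(b_n(t))$ has spread $J(b_n(t))-i_n(t)$ given $W_t$. This is trivial for $t=0$, with $b_n(0)=0$. If it holds for $t-1$, then $V_n(b_n(t))$ has spread $J(b_n(t))-i_n(t-1)$ given $W_{t-1}$, by parts (i) and (iii) of Lemma~\ref{lem:spread}. If $a_t\neq n$, nothing changes. If $a_t=n$, part (ii) multiplies the spread by $1-\alpha_n$, which is also valid for $R_n=\infty$. This proves the claim.

The recursion shows that $i_n(T)=\E[J(B_n)\mid\ba]$. Write $I=I(\ba)$ and $\Ibar=\Ibar(T)$, and let
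\[
Z=\sum_nV_n(b_n(T))+\Ibar\,\theta=\sum_n\frac{\sum_{i\le b_n(T)}\zeta_{n,i}}{\sigma^2+h^2b_n(T)} .
\]
Since $\theta$ is part of $W_T$, part (iii) shows that $Z$ has spread $\Ibar-I$ given $W_T$.

\emph{Step 3: From spread to error.} Put $\Gamma=\Ibar+\gamma$, $\xi=\Gamma\theta-Z$, and $\xi'=\mu-(\beta/\Gamma)Z$. The covariances of $\theta$, $Z$, and $\mu$ with any sample $\zeta_{n,i}$, $i\le b_n(T)$, are $1/\gamma$, $\Gamma/\gamma$, and $\beta/\gamma$. Thus $\xi$ and $\xi'$ are independent of these samples. Since $\xi=\gamma\theta-\sum_nV_n(b_n(T))$, its power is $\Gamma$. Since $Z$ has power $\Ibar\Gamma/\gamma$, the power of $\xi'$ is
\[
\frac\beta\gamma-\frac{\beta^2\Ibar}{\gamma\Gamma}=\frac{\beta^2}\Gamma-\frac{\beta h^2}N .
\]

The vector $\x=Z-(\Gamma/\beta)M\hat\w$ is a function of these samples and the shared randomness. Hence $\langle\x,\xi\rangle$ and $\langle\x,\xi'\rangle$ are both $o_P(1)\|\x\|$. Let $\lambda=(\Ibar-I)/\Gamma\in[0,1)$. Then
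\[
(1-\lambda)\x-\lambda\xi=Z-\big[(1-\lambda)(\Gamma/\beta)M\hat\w+\lambda\Gamma\theta\big],
\]
and the bracket is a function of $W_T$. By Step 2 and Lemma~\ref{lem:spread}(iv),
\[
(1-\lambda)^2\|\x\|^2+\lambda^2\Gamma\ge\lambda\Gamma-o_P(1)(1+\|\x\|).
\]
It follows that $\|\x\|^2\ge\lambda\Gamma/(1-\lambda)-o_P(1)$. Now $\mu-M\hat\w=(\beta/\Gamma)\x+\xi'$ and $(1-\lambda)\Gamma=I+\gamma$. Therefore
\begin{align}\label{eq:strong}
\|\mu-M\hat\w\|^2\ge\varphi(I(\ba))-o_P(1),\qquad \varphi(I)=\frac{\beta^2}{I+\gamma}-\frac{\beta h^2}N .
\end{align}

\emph{Step 4: Data-dependent schedules.} The actual output equals the output obtained by imposing the realized history. The number of histories does not depend on $d$. By a union bound, \eqref{eq:strong} holds for the actual protocol and its random schedule. Conditionally on the samples and the shared randomness, the protocol is a policy as in \eqref{eq:I}, so $\E[I(\ba)]\le I^*(T)$. The function $\varphi$ is bounded, convex, and decreasing. Discarding the event on which the assumptions fail, we obtain
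\[
2M\liminf_{d\to\infty}\mathcal E_d(T)\ge\varphi(I^*(T))=\left(\frac1{\Phi(T)}+\frac\gamma\beta\right)^{-1}.
\]
Letting $\beta/\gamma\uparrow M^2D^2$ gives \eqref{eq:converse}.
\end{IEEEproof}

\section{Analysis on Achievable Time}\label{sec:ach}

Fix $\delta\in(0,1)$, and write $T_1=\lceil\delta T\rceil$ and $N_T=\min\{N,T\}$. The positive constants $c$ and $C$ may change from line to line. They depend only on $\delta$ and the fixed constants of Section~\ref{sec:model}. We assume $T\ge C$, and $o(1)$ refers to $T\to\infty$ uniformly over all systems. We often use that $J(xT)/J(T)$ lies between $1$ and $x$ for $x>0$.

\subsection{Properties of the Allocation Problem}

\begin{lemma}\label{lem:Phi}
The following statements hold.
\begin{enumerate}
\item[(a)] $cN_TJ(T)\le I^*(T)\le CN_TJ(T)$.
\item[(b)] If a policy for $T$ slots ends with at least $\delta T/2$ uniform slots, then $\Ibar(T)-\E[I(\ba)]\le CN^2J(T)/T$.
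\item[(c)] $\Phi(T)\ge\sigma^2/(\rho_{\max}TN_T)$ for all $T\ge1$. Moreover, $(h^2+N^{-1}+T^{-1/3})/T^2=o(\Phi(T))$.
\item[(d)] $\Phi(T+T_1)\le(1-c)\Phi(T)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
In each uniform slot, independently, a given device has a kept packet with probability at least $q_0=s_0(1-e^{-2R_{\min}})/N$. So it has one among any $cT$ given uniform slots with probability at least $cN_T/N$.

(a) At most $N_T$ devices have $B_n>0$, so $I^*(T)\le N_TJ(\rho_{\max}T)$. For the lower bound, make all slots uniform and consider their second half.

(b) Let $\Delta_n$ be the number of slots after the last kept packet of device $n$, with $\Delta_n=T$ if there is none. Then
\[
\E[\Delta_n]\le\frac1{q_0}+T(1-q_0)^{\delta T/2}\le\frac1{q_0}+\frac2{\delta q_0}\le CN .
\]
Concavity gives $J(b_n(T))-J(B_n)\le J(b_n(T))\,(1-B_n/b_n(T))\le CJ(T)(\Delta_n+1)/T$. Take expectations and sum over $n$.

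(c) The first bound follows from $I^*(T)\le N_TJ(\rho_{\max}T)$ and $1/J(b)=h^2+\sigma^2/b$. It handles the terms $N^{-1}$ and $T^{-1/3}$. Since $h<MD$, it also handles the term $h^2$ when $N\le T/\sqrt{\ln T}$.

Now let $h>0$ and $N>T/\sqrt{\ln T}$. If device $n$ delivers $K_n$ packets, then $\E[1-h^2J(B_n)\mid\ba]\ge\Pr[B_n=0\mid\ba]\ge e^{-2R_{\max}K_n}$. As $\sum_nK_n\le T$, Jensen's inequality gives $1-h^2I^*(T)/N\ge e^{-2R_{\max}T/N}$. Together with $I^*(T)\le T/h^2$, this yields
\[
\Phi(T)\ge\frac{h^2}{T}e^{-2R_{\max}\sqrt{\ln T}},
\]
and hence $h^2/T^2=o(\Phi(T))$.

(d) Insert $T_1$ uniform slots before an optimal policy for $T$ slots. Let $B_n$ and $B_n'$ be the effective batches before and after the insertion, and condition on the schedule and erasures of the last $T$ slots. If device $n$ has a kept packet there, then $B_n'\ge B_n+cT$. Otherwise $B_n=0$, and the second half of the inserted slots gives $B_n'\ge cT$ with probability at least $cN_T/N$. For $b\le\rho_{\max}T$,
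\[
J(b+cT)-J(b)=\frac{(1-h^2J(b))\,cT}{\sigma^2+h^2(b+cT)}\ge c'(1-h^2J(b))J(T)
\]
for some constant $c'>0$. Put $x=1-h^2I^*(T)/N\in(0,1]$. Summing over $n$ and using (a),
\[
I^*(T+T_1)-I^*(T)\ge cN_TJ(T)x\ge cxI^*(T).
\]
Since $\Phi(T)=x/I^*(T)$, we obtain $\Phi(T)-\Phi(T+T_1)\ge\frac{cx}{(1+cx)I^*(T)}\ge\frac{c}{1+c}\Phi(T)$.
\end{IEEEproof}

\subsection{Quantization and Gradient Accumulation}

We write $o_d(1)$ for terms that vanish as $d\to\infty$ with the system and $T$ fixed, uniformly over instances.

\begin{lemma}\label{lem:quant}
Let $R>0$ and $\alpha=1-e^{-2R}$. For large $d$ there is a randomized quantizer $U_R$ with
\[
\E[U_R(\x)]=\x,\qquad \E\|U_R(\x)\|^2\le\|\x\|^2/\alpha+o_d(1)(1+\|\x\|^2)\quad\text{for all }\x.
\]
Given the shared randomness, it takes at most $e^{Rd}-1$ values on $\{\|\x\|\le d\}$.
\end{lemma}
\begin{IEEEproof}
For $R=\infty$ take the identity. Otherwise draw $\lfloor(e^{Rd}-1)/(d^2+1)\rfloor$ independent uniform unit vectors, and let $\mathbf z$ be the one with the largest inner product with $\x\ne0$. By symmetry $\E[\mathbf z]=\kappa_d\,\x/\|\x\|$, where $\kappa_d$ does not depend on $\x$. For $u\in(0,1)$, a fixed coordinate of a uniform unit vector exceeds $u$ with probability $(1-u^2)^{d/2+o(d)}$. Hence $\kappa_d\to\sqrt\alpha$. Independently round $\|\x\|$ without bias to a neighboring multiple $y$ of $1/d$, so that $\E[y^2]\le\|\x\|^2+d^{-2}$. Set $U_R(\x)=y\mathbf z/\kappa_d$ and $U_R(0)=0$.
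\end{IEEEproof}

Each packet uses an independent copy of the quantizer. We analyze the protocol as if inputs of every norm could be sent, and we omit additive $o_d(1)$ terms. Both conventions are justified at the end of the proof of Theorem~\ref{thm:ach}.

Fix a model $\w_0$ with $\|\w_0\|\le D$, and let $\g=\nabla f(\w_0)$. Device $n$ computes the running statistic
\[
G_n(b)=\frac1{\sigma^2+h^2b}\sum_{i\le b}\nabla l(\w_0;\zeta_{n,i}).
\]
The server and the device both hold a vector $Y_n$, initially zero. When $a_t=n$, they update
\begin{align}\label{eq:update}
Y_n\leftarrow Y_n+\alpha_nU_{R_n}\big(G_n(b_n(t))-Y_n\big).
\end{align}
The next lemma shows that this update reproduces the erasures in the definition of $I(\ba)$.

\begin{lemma}\label{lem:erasure}
Fix $\w_0$ and $\ba$, and let $v(\ba)=\sum_n\mathrm{Var}(J(B_n)\mid\ba)$. After the last slot,
\[
\E\Big\|\sum_nY_n-I(\ba)\g\Big\|^2\le I(\ba)-\frac{h^2}NI(\ba)^2+v(\ba)\|\g\|^2 .
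\]
\end{lemma}
\begin{IEEEproof}
First condition on the samples. By Lemma~\ref{lem:quant}, an update with old value $Y$ and target $G$ produces a vector $Y'$ with
\[
\E[Y'\mid Y]=(1-\alpha_n)Y+\alpha_nG,\qquad \E[\|Y'\|^2\mid Y]\le(1-\alpha_n)\|Y\|^2+\alpha_n\|G\|^2 .
\]
The rule ``replace $Y$ by $G$ with probability $\alpha_n$'' satisfies both relations with equality, and it ends at $G_n(B_n)$. Thus $Y_n$ has the same mean as $G_n(B_n)$ and no larger second moment. In both processes the devices are conditionally independent. It therefore suffices to prove the bound for $\sum_nG_n(B_n)$.

Now condition on the $B_n$ only, and put $S=\sum_nJ(B_n)$. Let $\g+\bu_n$ be the mean gradient of the distribution placed on device $n$. The placement is uniform and $\sum_n\bu_n=0$, so
\[
\E[\bu_n]=0,\qquad \E\langle\bu_n,\bu_{n'}\rangle=h_0^2\big(\mathbf 1\{n=n'\}-1/N\big)\quad\text{for some }h_0\le h .
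\]
Given the placement, the vectors $G_n(B_n)-J(B_n)(\g+\bu_n)$ are independent and centered. Their second moments are at most $\sigma^2B_n/(\sigma^2+h^2B_n)^2=J(B_n)-h^2J(B_n)^2$. The conditional mean squared error is thus at most
\begin{align*}
&(S-I(\ba))^2\|\g\|^2+h^2\Big(\sum_nJ(B_n)^2-\frac{S^2}N\Big)+S-h^2\sum_nJ(B_n)^2\\
&\qquad=(S-I(\ba))^2\|\g\|^2+S-\frac{h^2S^2}N .
\end{align*}
The result follows from $\E[S]=I(\ba)$, $\mathrm{Var}(S)=v(\ba)$, and $\E[S^2]\ge I(\ba)^2$.
\end{IEEEproof}

\subsection{The Learning Protocol}

One accurate gradient is enough if two short runs of stochastic gradient descent (SGD) are placed around it. We use the following standard bound.

\begin{lemma}\label{lem:sgd}
Let $F$ be $M$-strongly convex, with its global minimizer $\w^\dagger$ in a closed convex set. Suppose that the gradient estimates at points $\w$ of this set are conditionally unbiased, with second moment at most $A\|\w-\w^\dagger\|^2+\nu$. Put $k_0=\lceil2A/M^2\rceil+2$. For projected SGD with step sizes $2/(M(k+k_0))$, $k\ge0$, the mean squared distance $e_K$ to $\w^\dagger$ after $K$ steps satisfies
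\[
e_K\le\frac{k_0^2e_0}{K^2}+\frac{4\nu}{M^2K}.
\]
\end{lemma}
\begin{IEEEproof}
Let $j=k+k_0$ and $\eta_k=2/(Mj)$, so that $A\eta_k\le M$. Strong convexity gives
\[
e_{k+1}\le(1-2M\eta_k+A\eta_k^2)e_k+\eta_k^2\nu\le(1-2/j)e_k+\eta_k^2\nu .
\]
Hence $j(j-1)e_{k+1}\le(j-1)(j-2)e_k+4\nu/M^2$. Sum over $k<K$.
\end{IEEEproof}

Both SGD runs use the following \emph{probe}. Suppose that device $n$ holds a vector $\x_n$. In one uniform slot the successful device sends $U_{R_{\min}}(\x_n)$. The server discards packets at random, so that each device is accepted with probability exactly $s_0/N$. Let $X$ be the accepted vector divided by $s_0$, or zero if there is none. Then
\begin{align}\label{eq:probe}
\E[X]=\frac1N\sum_n\x_n,\qquad \E\|X\|^2\le\frac CN\sum_n\|\x_n\|^2 .
\end{align}
Algorithm~\ref{alg} states the protocol. Each phase uses fresh samples and counts slots from its own start.

\begin{algorithm}[t]
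\caption{Learning with a single batch allocation}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: $T$ and $\delta$. Set $T_1=\lceil\delta T\rceil$, $b=\lceil T^{1/3}\rceil$, and $\eta=T^{-1/12}$.
\State \textbf{Anchor} ($T_1$ slots): Run SGD on $f$ from $0$, projected onto $\{\|\w\|\le D\}$. In each step, device $n$ computes the mean $\x_n$ of $b$ new gradients, and the server averages $b$ probes. Call the result $\w_0$.
\State \textbf{Accumulation} ($T+T_1$ slots): All devices compute gradients at $\w_0$ without pause and apply \eqref{eq:update}. Use the backward-induction policy for $I^*(T)$, followed by $T_1$ uniform slots. Let $\ba$ be the schedule of this phase.
\State Set $\hat\g=\sum_nY_n/I(\ba)$ if $I(\ba)\ge(1-\eta)I^*(T)$, and $\hat\g=0$ otherwise.
\State \textbf{Correction} ($T_1$ slots): Run SGD from $\w_0$. At the current model $\w$, device $n$ draws one new sample $\zeta$ and computes $\x_n=\nabla l(\w;\zeta)-\nabla l(\w_0;\zeta)$. The gradient estimate is $\hat\g$ plus one probe.
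\State \textbf{Output}: the last iterate $\hat\w$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ach}
With the step sizes of Lemma~\ref{lem:sgd}, Algorithm~\ref{alg} achieves
\[
\limsup_{d\to\infty}\mathcal E_d(T+3T_1)\le(1+o(1))\frac{\Phi(T)}{2M}.
\]
\end{theorem}
\begin{IEEEproof}
\emph{Step 1: Anchor.} An SGD step takes at most $Cb$ slots, so there are $K\ge cT/b$ steps. By \eqref{eq:probe} and Assumption~\ref{as:var}, the gradient estimate is unbiased, and its second moment is at most
\[
\|\nabla f(\w)\|^2+\frac{\sigma^2}{Nb}+\frac Cb\Big(\|\nabla f(\w)\|^2+h^2+\frac{\sigma^2}b\Big).
\]
Since $\|\nabla f(\w)\|\le L\|\w-\w^*\|$, Lemma~\ref{lem:sgd} applies with $A=C$ and $\nu=C(h^2+N^{-1}+b^{-1})/b$. For $\g=\nabla f(\w_0)$ it gives $\E\|\g\|^2\le C(h^2+N^{-1}+T^{-1/3})/T$. By Lemma~\ref{lem:Phi}(c),
\begin{align}\label{eq:anchor}
\E\|\g\|^2/T=o(\Phi(T)).
\end{align}
In this phase all devices have the same batch size, quantizer, and acceptance probability. Hence $\w_0$ is independent of the placement. The schedule $\ba$ is independent of both, so Lemma~\ref{lem:erasure} applies conditionally on $(\w_0,\ba)$.

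\emph{Step 2: The schedule.} Write $I^*=I^*(T)$ and $\mathcal G=\{I(\ba)\ge(1-\eta)I^*\}$. Appending slots cannot decrease $I$, so $\E[I(\ba)]\ge I^*$. We claim that $\Pr[\mathcal G^c]\le C/T$.

Suppose that $N>T^{2/3}$, and consider the first $T$ slots. Changing one entry of a schedule changes $I$ by at most $J(\rho_{\max}T)$. The available choices do not depend on the past, so the optimal value given $a_1,\dots,a_t$ changes by at most the same amount when $a_t$ is changed. Under the backward-induction policy, these values form a martingale that starts at $I^*$ and ends at $I(a_1,\dots,a_T)$. Azuma's inequality and Lemma~\ref{lem:Phi}(a) give
\[
\Pr[\mathcal G^c]\le\exp(-c\eta^2N_T^2/T)\le\exp(-cT^{1/6}).
\]

Suppose that $N\le T^{2/3}$. The number of deliveries of each device in the last $T_1$ slots is binomial with mean at least $cT^{1/3}$. By the Chernoff bound, all these numbers exceed $T^{1/4}$, except with probability at most $T\exp(-cT^{1/3})$. In that case $I(\ba)\ge(1-e^{-2R_{\min}T^{1/4}})\Ibar(T)\ge(1-\eta)I^*$. This proves the claim.

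\emph{Step 3: Accumulation.} A random variable $X\in[0,u]$ has variance at most $\E[X](u-\E[X])$. Therefore
\[
v(\ba)\le CJ(T)\min\{I(\ba),\ \Ibar(T+T_1)-I(\ba)\}.
\]
We have $I(\ba)\le CTJ(T)$, and Lemma~\ref{lem:Phi}(b) applies with $T+T_1$ in place of $T$. With Lemma~\ref{lem:Phi}(a), this gives
\[
\E[v(\ba)]\le CJ(T)^2\min\{T,N^2/T\}=CJ(T)^2N_T^2/T\le C(I^*)^2/T .
\]
Apply Lemma~\ref{lem:erasure} on $\mathcal G$, and recall that $1-h^2I(\ba)/N$ is always positive. Then
\begin{align}
\E\|\hat\g-\g\|^2
&\le\frac{\E[1-h^2I(\ba)/N]}{(1-\eta)I^*}+\left(\frac{\E[v(\ba)]}{(1-\eta)^2(I^*)^2}+\Pr[\mathcal G^c]\right)\E\|\g\|^2\nonumber\\
&\le\frac{\Phi(T)}{1-\eta}+\frac CT\E\|\g\|^2=(1+o(1))\Phi(T),\label{eq:ghat}
\end{align}
where the last step uses \eqref{eq:anchor}.

\emph{Step 4: Correction.} Condition on the first two phases. Let $F(\w)=f(\w)-\langle\g-\hat\g,\w\rangle$, with minimizer $\w^\dagger$. Then $\nabla f(\w^\dagger)=\g-\hat\g$. Since $\nabla F(\w_0)=\hat\g$, we also have $\|\w_0-\w^\dagger\|\le\|\hat\g\|/M$. By \eqref{eq:probe}, the gradient estimate is unbiased for $\nabla F(\w)$. By Assumption~\ref{as:smooth}, its second moment is at most
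\[
2\|\hat\g\|^2+C\|\w-\w_0\|^2\le C\|\w-\w^\dagger\|^2+C\|\hat\g\|^2 .
\]
Each step takes at most $C$ slots, so Lemma~\ref{lem:sgd} gives $\E\|\hat\w-\w^\dagger\|^2\le C\,\E\|\hat\g\|^2/T$. This is $o(\Phi(T))$ by \eqref{eq:anchor} and \eqref{eq:ghat}. From
\[
\|\nabla f(\hat\w)\|\le\|\g-\hat\g\|+L\|\hat\w-\w^\dagger\|
\]
and Minkowski's inequality, $\E\|\nabla f(\hat\w)\|^2\le(1+o(1))\Phi(T)$. Strong convexity gives $f(\hat\w)-f^*\le\|\nabla f(\hat\w)\|^2/(2M)$, which yields the stated bound.

\emph{Step 5: Finite packets.} Fix the system and $T$. By the moment recursions above, all quantizer inputs have second moments bounded independently of $d$ and of the instance. There are finitely many of them, so the omitted terms sum to $o_d(1)$. By Markov's inequality, the probability that some input has norm above $d$ is also $o_d(1)$. A device with such an input sends the spare symbol left by Lemma~\ref{lem:quant}. If the server receives this symbol, it outputs $0$, whose gap is at most $LD^2/2$. This adds $o_d(1)$ to the expected gap.
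\end{IEEEproof}

\section{Optimal Batch Allocation}\label{sec:opt}

\subsection{Completion Time}

We now obtain the main result.

\begin{theorem}\label{thm:main}
As $\epsilon\to0$, uniformly over all systems,
\[
T^*(\epsilon)=(1+o(1))\,T^\circ(\epsilon)=(1+o(1))\min\Big\{T:\ \frac1{I^*(T)}-\frac{h^2}N\le2M\epsilon\Big\}.
\]
In particular, $N$, $h$, the speeds, the rates, and the access scheme may depend on $\epsilon$.
\end{theorem}
\begin{IEEEproof}
Fix $\delta\in(0,1)$. By Lemma~\ref{lem:Phi}(d), $T^\circ$ is finite. By Lemma~\ref{lem:Phi}(c), it tends to infinity uniformly as $\epsilon\to0$.

For the upper bound, let $T=T^\circ+\lceil\delta T^\circ\rceil$. Lemma~\ref{lem:Phi}(d) gives $\Phi(T)\le(1-c)2M\epsilon$. For small $\epsilon$, Theorem~\ref{thm:ach} then gives $T^*\le T+3\lceil\delta T\rceil$.

For the lower bound, Theorem~\ref{thm:converse} gives $\Phi(T^*)\le2M\epsilon/(1-2\epsilon/(MD^2))$. Hence $T^*\to\infty$ uniformly, by Lemma~\ref{lem:Phi}(c). For small $\epsilon$, Lemma~\ref{lem:Phi}(d) gives $\Phi(T^*+\lceil\delta T^*\rceil)\le2M\epsilon$, and so $T^\circ\le T^*+\lceil\delta T^*\rceil$. Since $\delta$ is arbitrary, the theorem follows.
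\end{IEEEproof}

It remains to compute $I^*(T)$. For identical devices we drop the index $n$ from $\rho_n$, $R_n$, $\alpha_n$, and $b_n$. Let $\psi$ be the piecewise linear function on $[0,\infty)$ with $\psi(0)=0$ and $\psi(k)=1-(1-\alpha)^k$ at the positive integers. It is concave and nondecreasing. For $R=\infty$ it equals $\min\{x,1\}$.

Put $J_t=J(b(t))-J(b(t-1))$, and let $K_n(t)$ be the number of deliveries of device $n$ in slots $t,\dots,T$. At least one of them is kept with probability $\psi(K_n(t))$. Hence
\begin{align}\label{eq:layer}
I(\ba)=\sum_{t=2}^TJ_t\sum_{n=1}^N\psi(K_n(t)).
\end{align}

\subsection{Batch Allocation for TDMA}

\begin{proposition}\label{prop:tdma}
Under TDMA, $I^*(T)$ is the maximum weight of a matching between slots $t\in[1:T]$ and pairs $(n,k)\in[1:N]\times[1:T]$, with weights $\alpha_n(1-\alpha_n)^{k-1}J(b_n(t))$. For identical devices, round-robin scheduling is optimal, and
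\[
I^*(T)=N\sum_{t=2}^TJ_t\,\psi\Big(\frac{T-t+1}N\Big).
\]
\end{proposition}
\begin{IEEEproof}
The $k$th last packet of device $n$ is its last kept packet with probability $\alpha_n(1-\alpha_n)^{k-1}$. So every schedule defines a matching of weight $I(\ba)$. Conversely, given a matching, assign each matched slot to its device. The first factor of the weight is nonincreasing in $k$, and the second is nondecreasing in $t$. Renumbering the slots of each device from the last to the first therefore cannot decrease the weight.

For identical devices, concavity gives $\sum_n\psi(K_n(t))\le N\psi((T-t+1)/N)$. Under round-robin scheduling every slot is used and the $K_n(t)$ differ by at most one. Equality then holds for every $t$, and \eqref{eq:layer} gives the formula.
\end{IEEEproof}

Under round-robin scheduling, the batches behind the last uploads of successive devices differ by $\rho$, up to rounding. This is the step-wise allocation of \cite{SJ}. By Theorem~\ref{thm:main}, no use of local training, coding, or adaptive scheduling improves on it to leading order, provided that it spans the whole training process.

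\subsection{Batch Allocation for RA}

Consider the following \emph{rotating window}. Exactly $m$ devices are available, with $m$ as in \eqref{eq:s}, and the others wait in a queue. After each success the sender joins the back of the queue, and the device at the front becomes available. Unlike the RA allocation in \cite{SJ}, this policy uses acknowledgments to decide who contends.

\begin{proposition}\label{prop:ra}
Consider identical devices under RA. Let $N'=N-m+1$, and let $K(t)$ be binomial with parameters $T-t+1$ and $s$. Then
\begin{align}\label{eq:ra}
N'\sum_{t=2}^TJ_t\,\E\Big[\psi\Big(\frac{K(t)}{N'}\Big)\Big]\le I^*(T)\le N\sum_{t=2}^TJ_t\,\psi\Big(\frac{s(T-t+1)}N\Big),
\end{align}
and the rotating window achieves at least the left-hand side. If $N'\ge T$, both sides equal $\alpha s\sum_{t\le T}J(b(t))$.
\end{proposition}
\begin{IEEEproof}
Every policy has $\E\sum_nK_n(t)\le s(T-t+1)$. The upper bound follows from \eqref{eq:layer} and Jensen's inequality.

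Under the rotating window, the slots succeed independently with probability $s$, so $\sum_nK_n(t)$ has the law of $K(t)$. Any $N'$ consecutive deliveries come from distinct devices. Hence a delivery that is followed by $i$ others is followed by at most $\lfloor i/N'\rfloor$ from the same device. If slots $t,\dots,T$ contain $K$ deliveries, it follows that
\[
\sum_n\psi(K_n(t))\ge\sum_{i=0}^{K-1}\alpha(1-\alpha)^{\lfloor i/N'\rfloor}=N'\psi(K/N').
\]
This proves the lower bound. The last statement holds because $\psi(x)=\alpha x$ on $[0,1]$.
\end{IEEEproof}

\subsection{Closed-Form Completion Times}

\begin{corollary}\label{cor:iid}
Let $h=0$ and let the devices be identical. Consider TDMA, or RA with a fixed $p$ and $N\ge1/p$. Put $B=\sigma^2/(2M\epsilon)$. Uniformly in $N$, we have $T^*(\epsilon)=(1+o(1))\Lambda^{-1}(B)$, where
\[
\Lambda(T)=\rho N\int_0^T\psi(su/N)\,du .
\]
For $R=\infty$ this is \eqref{eq:headline}. The ratio of the completion times of RA and TDMA is at most $(1+o(1))/\sqrt s\le\sqrt e+o(1)$.
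\end{corollary}
\begin{IEEEproof}
For $h=0$, the condition $\Phi(T)\le2M\epsilon$ reads $\sigma^2I^*(T)\ge B$. We show that $\sigma^2I^*(T)=(1+o(1))\Lambda(T)$. This suffices by Theorem~\ref{thm:main}, because $\Lambda(T)/T$ is nondecreasing.

If $N<\sqrt T$, both quantities equal $(1+o(1))\rho NT$. For $I^*$ this follows from Lemma~\ref{lem:Phi}(b), and for $\Lambda$ from $\psi(x)\to1$.

Let $N\ge\sqrt T$, so that $N'/N\to1$. By Proposition~\ref{prop:tdma}, \eqref{eq:ra} also holds for TDMA. Here $\sigma^2J_t=b(t)-b(t-1)$. Summation by parts shows that $\sigma^2$ times the upper bound in \eqref{eq:ra} is $\Lambda(T)+O(N\psi(sT/N))$. For the lower bound put $j=T-t+1$. Concavity and $\mathrm{Var}(K(t))\le sj$ give
\[
\E\big[\psi(K(t)/N')\big]\ge\E\Big[\min\Big\{1,\frac{K(t)}{sj}\Big\}\Big]\psi(sj/N)\ge\big(1-(sj)^{-1/2}\big)\psi(sj/N).
\]
The resulting total loss is $O(\sqrt T\,N\psi(sT/N))$. Both error terms are negligible, since concavity also gives $\Lambda(T)\ge\frac12\rho TN\psi(sT/N)$.

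Finally, $\int_0^{T/\sqrt s}\psi(su/N)\,du=s^{-1/2}\int_0^T\psi(\sqrt s\,u/N)\,du\ge\int_0^T\psi(u/N)\,du$ by concavity. This gives the bound on the ratio.
\end{IEEEproof}

\begin{remark}[Many devices]
If $h=0$ and $N\sqrt\epsilon\to\infty$, Corollary~\ref{cor:iid} gives
\[
T^*(\epsilon)=(1+o(1))\frac{\sigma}{\sqrt{\alpha s\rho M\epsilon}} .
\]
If instead $h>0$ is fixed and $N\epsilon\to\infty$, Propositions~\ref{prop:tdma} and~\ref{prop:ra} give $I^*(T)=(1+o(1))\alpha sT/h^2$ in the relevant range. Hence
\[
T^*(\epsilon)=(1+o(1))\frac{h^2}{2\alpha sM\epsilon}.
\]
Thus heterogeneity changes the exponent of $1/\epsilon$ from $1/2$ to $1$, and the cost of RA from $1/\sqrt s$ to $1/s$. \hfill$\lozenge$
\end{remark}

\begin{remark}[The value of overlap]
The proof of Theorem~\ref{thm:converse} applies to any deterministic nondecreasing $b_n(t)$ and to access schemes that vary with $t$. Let $h=0$, and suppose that uploads are confined to $u$ fixed slots in which no device computes. Then $\sigma^2\E[I(\ba)]\le\alpha su\rho(T-u)\le\alpha s\rho T^2/4$. With many devices, every such protocol is therefore slower than the optimum by a factor of at least $\sqrt2-o(1)$. \hfill$\lozenge$
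\end{remark}

\begin{remark}[Packet length]
In the setting of Corollary~\ref{cor:iid}, let the link carry $r$ nats per parameter per second, and let each device process $\rho_0$ samples per second. A slot then lasts $R/r$ seconds, and $\rho=\rho_0R/r$. Define $t^\circ$ by
\[
\rho_0N\Big[t^\circ-\tau\big(1-e^{-t^\circ/\tau}\big)\Big]=\frac{\sigma^2}{2M\epsilon},\qquad \tau=\frac N{2sr}.
\]
Since $\psi$ interpolates a concave function and $\psi'\ge\alpha(1-\psi)$, we have $1-e^{-\alpha x}\le\psi(x)\le1-e^{-2Rx}$. By Corollary~\ref{cor:iid}, the completion time in seconds lies between $(1-o(1))t^\circ$ and $(1+o(1))(2R/\alpha)t^\circ$. As $2R/\alpha\to1$ when $R\to0$, the value $t^\circ$ is the optimum over all fixed packet lengths, and short packets approach it. \hfill$\lozenge$
\end{remark}

\section{Numerical Illustration}\label{sec:num}

Table~\ref{tab} evaluates the leading term of \eqref{eq:headline} for $B=10^6$, $\rho=10$, and $p=0.2$, for which $m=5$ and $s=0.4096$. The entries are values of the formula, not simulation results. With few devices, computation dominates and the access scheme hardly matters. Beyond about $447$ devices for TDMA and $286$ for RA, further devices bring no gain, and the ratio of the two times is $1/\sqrt s\approx1.56$.

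\begin{table}[h]
\centering
\caption{Leading term of the minimum completion time, in slots}\label{tab}
\begin{tabular}{c|ccc}
 & $N=20$ & $N=200$ & $N=2000$\\ \hline
TDMA & 5010 & 600 & 447\\
RA & 5024 & 744 & 699
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}

We determined the minimum completion time of strongly convex federated learning over a shared uplink, over all protocols and with its leading constant. It equals the time needed for one batch allocation in which quantization acts as random erasure. For TDMA this allocation is a matching problem, and for identical devices it is step-wise. For identical devices and data, RA costs a factor of at most $\sqrt e$.

The result is asymptotic, with $d\to\infty$ taken before $\epsilon\to0$. The lower-order terms depend on $L/M$ and may dominate at moderate accuracy. The correction phase relies on the smoothness of the sample losses, and the quantizer is not computationally efficient. Finding the second-order term, and treating data that are adversarially correlated with the speeds of unequal devices, remain open.

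\end{document}
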